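# Limits of Rate Sampling in Drifting Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rate sampling algorithm selects transmission rates using only past successes and failures. When the channel drifts, it loses throughput at a steady pace. We determine the smallest possible loss in the model of Combes, Proutiere, Yun, Ok and Yi, for $K$ evenly spaced rates. In this model, success probabilities decrease with the rate and drift at speed at most $\sigma$, the throughput is unimodal, and a constant $\Phi$ limits how often neighbouring rates are nearly tied. For known $\sigma$ and $\Phi\ge16K^2$, the minimax regret per slot is, up to a squared logarithm of $1/\sigma$,
$$
\min\Big\{\Phi\sigma^{2/3},\ \Phi^{2/13}\sigma^{5/13},\ (\Phi/K^2)^{2/17}\sigma^{5/17},\ (K\sigma)^{1/3},\ \sigma^{1/4}\Big\}.
$$
When $\Phi$ is of order $K^2$, its smallest feasible order, the worst case over $K$ has exponent $5/17$. We then consider $M\ge2$ MIMO modes, where only the best throughput over modes is required to be unimodal. For $\Phi$ a large enough multiple of $K^2$, the worst-case exponent lies between $7/24$ and $(7M-2)/(24M-7)$. Two modes are thus polynomially harder to track than one.

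## 1. Introduction

A wireless transmitter must choose a rate for each packet. Its throughput is the product of this rate and the probability that the packet gets through. These probabilities are unknown and change over time. A sampling-based Rate Adaptation (RA) algorithm must therefore keep trying rates that currently look sub-optimal.

Combes, Proutiere, Yun, Ok and Yi [1] cast this task as a structured Multi-Armed Bandit (MAB) problem. For a stationary channel with one mode, they found the optimal asymptotic regret, which involves only the neighbours of the best rate. For a channel drifting at speed $\sigma$, they added a separation assumption and analysed two sliding-window algorithms. With $K$ fixed, their bounds on the regret per slot are of order $\sigma^{1/4}\log(1/\sigma)$ for SW-ORS and $\sigma^{2/5}\log(1/\sigma)$ for SW-KL-R-UCB. They gave no lower bound for this setting. It remained unclear how far these guarantees can be improved, and what unimodality is worth when there are many rates.

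We answer both questions for evenly spaced rates, up to logarithmic factors. The hardest channels carry a narrow spike of throughput on top of a gentle slope. The transmitter can find the spike by scanning the rates one by one, or by comparing distant rates and following the slope. Monotonicity of the success probabilities limits how narrow the spike can be, and separation limits how gentle the slope can be. Balancing the two searches under these constraints gives the exponents $5/13$ and $5/17$.

With several modes, the drift can also conceal the slope. The best mode at each rate can change so quickly that the slope vanishes from the average throughputs, although it is present in every slot. We show that this changes the optimal exponent.

**Contributions and paper organisation.**

1. Sections 2 and 3 review earlier work and state the model.
2. Section 4 gives a regret lower bound for all $K\ge2$, $\Phi\ge16K^2$ and $\sigma\le1$.
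3. Section 5 gives algorithms, tuned with $\sigma$ and $\Phi$, that match it up to a factor $O(\log^2(e/\sigma))$.
4. Section 6 separates two modes from one, with upper and lower bounds whose exponents meet as the number of modes grows.

The proofs of the theorems are in the appendices.

## 2. Related work

### 2.1 Rate sampling and unimodal bandits

Unimodal bandits were studied by Yu and Mannor [3]. Asymptotically optimal algorithms for stationary rewards appear in [1, 2, 4], and [2] extends the $\sigma^{1/4}\log(1/\sigma)$ tracking bound to general unimodal bandits. Poiani et al. [5] show that a linear dependence on $K$ is unavoidable in worst-case best-arm identification.

Combes and Proutiere [6] shrink an interval by sampling three interior points, a device that we borrow. Their order-optimal bound requires matching upper and lower bounds on the shape of the peak, which excludes a narrow spike on a gentle slope.

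Rate sampling has the same form as posted-price selling. Our grid, and the use of a plateau of equal throughput in a lower bound, follow Kleinberg and Leighton [7].

### 2.2 Non-stationary MAB problems

Without structure, the minimax regret per slot under Lipschitz drift is $(K\sigma)^{1/3}$ up to logarithms [8, 9, 10]. For a Lipschitz continuum of arms it is $\sigma^{1/4}$ [11, 12]. These are the last two terms of our formula. The exponent $2/3$ in the first term is the one suggested by bandits with covariates under a margin condition [13], with time as the covariate. We are not aware of an earlier appearance of the second and third terms, or of the separation between one and two modes.

We use periodic restarts [14], successive elimination [15], the hidden-arm argument of [16], and triangular ramps in time as in [9]. The MIMO lower bound uses moment matching, an idea from functional estimation [17].

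## 3. Models and Objectives

### 3.1 Channel model

We use the slotted model of [1, Section 7], with $K\ge2$ rates $r_k=k/K$. A *channel* is a deterministic array $\theta_k(t)\in[0,1]$. In slot $t$, a possibly randomised algorithm selects an index $k(t)$ from its past observations. It then observes a success with conditional probability $\theta_{k(t)}(t)$, and earns $r_{k(t)}$ if it succeeds. The throughput is $\mu_k(t)=r_k\theta_k(t)$.

### 3.2 Structural properties

**Assumption 1 (monotonicity).** For all $t$, $\theta_1(t)\ge\dots\ge\theta_K(t)$.

**Assumption 2 (unimodality).** For all $t$ there is $k^\star(t)$ such that $\mu_k(t)$ is nondecreasing for $k\le k^\star(t)$ and nonincreasing for $k\ge k^\star(t)$.

**Assumption 3 (drift).** For all $k$ and $t$, $|\theta_k(t+1)-\theta_k(t)|\le\sigma$, where $0<\sigma\le1$.

We count the near ties between neighbouring rates by
$$
\eta_t(\Delta)=\#\{k<K:|\mu_{k+1}(t)-\mu_k(t)|<\Delta\},\qquad H(\Delta,T)=\sum_{t\le T}\eta_t(\Delta).
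$$

**Assumption 4 (separation).** For all $\Delta>0$, $\limsup_{T\to\infty}H(\Delta,T)/T\le\Phi\Delta$.

This is the separation assumption of [1], with $H$ written as in [2]. If it holds only for $\Delta<\Delta_0$, then it holds for all $\Delta$ with constant $\max(\Phi,K/\Delta_0)$.

The constant $\Phi$ cannot be small. By unimodality, the $K-1$ gaps between neighbours sum to at most $2$. At least half of them are therefore below $4/(K-1)$, which forces $\Phi\ge(K-1)^2/8$. In [1] the constant is written $\Phi(K)/r_1$ with $\Phi(K)\le K$, which here is at most $K^2$. Thus $K^2$ is the natural order of $\Phi$. We allow a constant factor of slack and treat every $\Phi\ge16K^2$.

### 3.3 Objective

The regret of an algorithm $\pi$ is $R^\pi(T)=\sum_{t\le T}\mathbb E[\max_k\mu_k(t)-\mu_{k(t)}(t)]$. We study
$$
\rho(K,\Phi,\sigma)=\inf_\pi\ \sup_\theta\ \limsup_{T\to\infty}\frac{R^\pi(T)}T,
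$$
where $\theta$ ranges over the channels satisfying Assumptions 1–4, and $\pi$ may depend on $K$, $\Phi$ and $\sigma$. We write $\Lambda=\log(e/\sigma)$ and
$$
\Psi=\min\Big\{\Phi\sigma^{2/3},\ \Phi^{2/13}\sigma^{5/13},\ (\Phi/K^2)^{2/17}\sigma^{5/17},\ (K\sigma)^{1/3},\ \sigma^{1/4}\Big\}.
$$

## 4. Lower bound on regret

### 4.1 A spike on a slope

**Theorem 4.1.** *Let $K\ge2$, $\Phi\ge16K^2$ and $0<\sigma\le1$. For every algorithm $\pi$ there is a channel satisfying Assumptions 1–4, strictly unimodal in every slot, such that*
$$
\limsup_{T\to\infty}R^\pi(T)/T\ge10^{-6}\,\Psi .
$$

The formula can be read off the construction, ignoring constants. A spike of height $h$ takes $h/\sigma$ slots to rise and fall. In that time the transmitter can inspect $h^3/\sigma$ possible sites. By monotonicity each site is $\max(1,Kh)$ rates wide. Hiding the spike thus takes a plateau of $N=(h^3/\sigma)\max(1,Kh)$ rates, and we need $N\le K$.

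Separation and unimodality force this plateau to rise by $N^2/\Phi$ towards the spike. The rise goes unnoticed if it is below the noise level $\sqrt{\sigma/h}$. The next lemma solves these constraints.

**Lemma 4.2.** *Under the conditions of Theorem 4.1, let $\Phi_+=\max(\Phi,\sigma^{-1/3})$ and $\psi=\max(\Psi,\sigma^{1/3})$. Then $\psi\le1$, $\Psi=\psi\Phi/\Phi_+$, and*
$$
N_0:=\frac{\psi^3}{\sigma}\max(1,K\psi)=\min\Big\{K,\ \Phi_+^{1/2}(\sigma/\psi)^{1/4}\Big\}.\tag{1}
$$

**Proof.** We have $\psi\le\sigma^{1/4}\le1$. Put $x=\Phi\sigma^{1/3}$. The first two terms of $\Psi$ are $\sigma^{1/3}x$ and $\sigma^{1/3}x^{2/13}$, and the other three are at least $\sigma^{1/3}$.

If $x<1$, then $\Psi$ is the first term, $\psi=\sigma^{1/3}$ and $K\psi<1$. Both sides of (1) equal $1$.

If $x\ge1$, then $\Phi_+=\Phi$, and $\psi=\Psi$ is the least of the last four terms. The inequality
$$
\max\{u^3/\sigma,\ Ku^4/\sigma\}\le\min\{K,\ \Phi^{1/2}(\sigma/u)^{1/4}\}
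$$
consists of four inequalities, each stating that $u$ is at most one of those terms. It is therefore an equality at $u=\psi$. $\square$

### 4.2 What the structure is worth

For large $\Phi$, Theorem 4.1 gives $\min\{(K\sigma)^{1/3},\sigma^{1/4}\}$. An unstructured algorithm on a grid of rates already attains this order, up to logarithms. Unimodality without separation thus brings no polynomial gain in the worst case.

For $\Phi=\phi K^2$ with $\phi\ge16$ fixed, there are three regimes.

| Number of rates | Order of $\Psi$ |
|---|---|
| $K\le\sigma^{-1/6}$ | $K^2\sigma^{2/3}$ |
| $\sigma^{-1/6}\le K\le\sigma^{-5/17}$ | $K^{4/13}\sigma^{5/13}$ |
| $K\ge\sigma^{-5/17}$ | $\sigma^{5/17}$ |

The cost of tracking grows polynomially with the number of rates, and then levels off.

## 5. Near-Optimal Rate Selection Algorithms

Both algorithms below take a parameter $h\in[\sigma^{1/3},1]$. They cut time into blocks of $\tau=\lceil h/\sigma\rceil$ slots and start afresh in each block, abandoning any unfinished step. They share the following subroutine.

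> **Scan$(S,g)$.** For each level $\epsilon=1/2,1/4,\dots$ with $\epsilon\ge g$:
>
> 1. Select each remaining element of $S$ for a *batch* of $\lceil\Lambda/\epsilon^2\rceil$ consecutive slots.
> 2. Call *leader* an element whose batch has the largest mean reward.
> 3. Discard the elements whose batch mean is more than $6\epsilon$ below that of the leader.

Elements never discarded are *survivors*. If $g>1/2$, the scan does nothing.

### 5.1 The Scan-and-Probe algorithm

The first algorithm maintains an interval $I$ of the grid
$$
\Gamma=\{1,1+w,1+2w,\dots\}\cap[1,K],\qquad w=\lceil Kh\rceil .
$$
It scans $I$ coarsely when $I$ is large and finely when $I$ is small, so that every scan has the same cost bound. Between scans it follows the slope.

> **Algorithm 1 (Scan-and-Probe).** In each block, set $I=\Gamma$ and repeat the following phase.
>
> 1. Let $n=|I|$ and run Scan$(I,\ h+n/(h\tau))$. If $n\le4$, select a survivor until the block ends.
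> 2. Let $p=\lfloor(n-1)/4\rfloor$ and $x_i=\min I+ipw$ for $i=1,2,3$. If $x_2$ was discarded, declare it the *loser*, declare the last leader the *winner*, and go to step 4.
> 3. *Probe.* In each slot, select one of $x_1,x_2,x_3$ uniformly at random. Let $Z_i$ be the total reward earned at $x_i$ in this step. Stop when $|Z_i-Z_2|>B:=2\sqrt{\Lambda\tau}$ for some $i\in\{1,3\}$. Of $x_i$ and $x_2$, the one with the larger total is the winner and the other is the loser.
> 4. Remove from $I$ all indices strictly beyond the loser, on the side opposite to the winner.

The slopes that step 3 must detect can be much smaller than the drift over a block. The analysis handles this with two cases. If the best rate stays on one side of $x_2$, the slope on the other side keeps its sign and accumulates over time. If the best rate crosses $x_2$, then $x_2$ is nearly optimal throughout the block.

**Theorem 5.1.** *Under Assumptions 1–3, for every $\Delta>0$ and every multiple $T$ of $\tau$, Algorithm 1 satisfies*
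$$
\frac{R^\pi(T)}T\le C\Lambda^2\left[h+\frac{\sigma}{wh^2}\left(\frac{\sqrt{\sigma/h}}{\Delta}+\frac{H(\Delta,T)}T\right)\right],
$$
*where $C$ is an absolute constant.*

### 5.2 Very slow drift

When near ties are rare, scanning alone is enough.

> **Algorithm 2.** Take $h=\sigma^{1/3}$. In each block, run Scan$(\{1,\dots,K\},h)$ and then select a survivor until the block ends.

**Theorem 5.2.** *Under Assumptions 2–4, Algorithm 2 satisfies $\limsup_T R^\pi(T)/T\le C\Lambda^2\Phi\sigma^{2/3}$, where $C$ is an absolute constant.*

**Corollary 5.3.** *There is an absolute constant $C$ such that, for all $K\ge2$, $\Phi\ge16K^2$ and $0<\sigma\le1$,*
$$
10^{-6}\,\Psi\le\rho(K,\Phi,\sigma)\le C\Lambda^2\,\Psi .
$$

**Proof.** The lower bound is Theorem 4.1. If $\Phi<\sigma^{-1/3}$, the upper bound is Theorem 5.2. Otherwise run Algorithm 1 with $h=\Psi=\psi$.

In Theorem 5.1, the choice $\Delta=(\sigma/h)^{1/4}\Phi^{-1/2}$ makes the inner parenthesis at most $2\Phi^{1/2}(\sigma/h)^{1/4}$ as $T\to\infty$. Letting $\Delta\to\infty$ makes it at most $K$. By (1), the better of these two bounds is at most $2N_0\le2wh^3/\sigma$, so the square bracket is at most $3h$. $\square$

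## 6. Extension to MIMO Systems

### 6.1 Model

A decision is now a pair $(m,k)$, with mode $m\in\{0,\dots,M-1\}$ and rate $r_k=k/K$. The graph $G$ joins two distinct decisions when their rate indices differ by at most one. Its degree is at most $3M-1$, whatever $K$ is.

Assumptions 1 and 3 are imposed within each mode. In Assumption 4, $\eta_t(\Delta)$ counts the edges of $G$ whose endpoints differ in throughput by less than $\Delta$. Assumption 2 is imposed on the envelope
$$
\bar\mu_k(t)=\max_m\mu_{m,k}(t).
$$
This holds whenever the throughput is graphically unimodal on $G$ in the sense of [1], that is, when every decision has a strictly increasing path to the best one. As in the formal assumptions of [1], individual modes need not be unimodal.

Let $\rho_M(\phi,\sigma)$ be the supremum over $K\ge2$ of the minimax regret per slot when $\Phi=\phi K^2$. By Corollary 5.3, for fixed $\phi\ge16$, $\rho_1(\phi,\sigma)$ is of order $\sigma^{5/17}$ up to a factor $O(\Lambda^2)$.

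### 6.2 Bounds on regret

**Theorem 6.1.** *Let $M\ge2$ and $\alpha_M=\dfrac{7M-2}{24M-7}$. There is $\phi_M$ such that, for every fixed $\phi\ge\phi_M$ and all sufficiently small $\sigma$,*
$$
\frac{\sigma^{\alpha_M}}{800M}\le\rho_M(\phi,\sigma)\le C_{M,\phi}\,\Lambda^2\sigma^{7/24}.
$$
*The lower bound holds even for channels that are graphically unimodal on $G$ in every slot.*

We have $\alpha_2=12/41<5/17$, so the single-mode guarantee cannot hold for two modes. The difference between the exponents is numerically small, but no logarithmic factor can absorb it. Moreover,
$$
\alpha_M-\frac7{24}=\frac1{24(24M-7)},
$$
so $7/24$ is the best exponent that holds for every fixed number of modes.

In the hard channels, the $M$ throughputs at a given rate are a constant plus a multiple of $\cos(\varphi+2\pi u/M)$, $u=0,\dots,M-1$. They are assigned to the modes by a random rotation that is often redrawn. Their maximum depends on $\varphi$ and carries the slope, whereas their moments of order below $M$ do not depend on $\varphi$.

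## 7. Conclusion

For evenly spaced rates and known parameters with $\Phi\ge16K^2$, we determined the minimax cost of tracking a drifting channel up to a squared logarithm. For fixed $K$ and $\Phi$, the exponents $1/4$ and $2/5$ of [1] can be raised to $2/3$ and no further. Uniformly in $K$, with $\Phi$ of order $K^2$, the exponent is $5/17$ for one mode and strictly smaller in our model with two modes. The logarithmic gap and the exact exponent for each fixed $M\ge2$ remain open.

## Appendix A. Proof of Theorem 4.1

### A.1 Preliminaries

For an integer $L\ge1$, define the ramp
$$
e_L(s)=\min(s,2L+1-s)/L,\qquad1\le s\le2L .
$$
It starts and ends at $1/L$, moves by at most $1/L$ per slot, and sums to $L+1$. Also
$$
\#\{s:e_L(s)<x\}\le2Lx\qquad\text{for all }x>0.\tag{2}
$$

The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Hence, for $r\in[1/2,1]$ and $u,u'\in[3/16,5/16]$,
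$$
\mathrm{kl}(u/r,u'/r)\le32(u-u')^2.\tag{3}
$$
By the inequalities of Pinsker and Jensen, an average KL divergence of at most $1/8$ implies an average total variation distance of at most $1/4$.

We build a random channel whose realisations are all admissible. Suppose that its expected regret per slot is at least $c$ along a sequence of horizons tending to infinity. Since $R^\pi(T)/T\le1$, the reverse Fatou lemma then gives a realisation with $\limsup_TR^\pi(T)/T\ge c$.

### A.2 Construction

With the notation of Lemma 4.2, set
$$
h=\frac\psi{100},\qquad L=\Big\lceil\frac\psi\sigma\Big\rceil,\qquad n=\max\Big(2,\Big\lceil\frac{\psi^3}{2\sigma}\Big\rceil\Big),\qquad w=\lceil16Kh\rceil,
$$
$$
N=(n-1)(2w-1),\qquad q=\Big\lceil\frac{400\Phi_+}{\Phi}\Big\rceil,\qquad\delta=\frac{4N}{q\Phi},\qquad d=N\delta .
$$
We have $n-1\le\max(1,\psi^3/(2\sigma))$ and $2w-1\le\max(1,K\psi/2)$. Since $\psi^3\ge\sigma$, either $N=1$ or $N\le N_0/2$. In both cases $N\le N_0$ and $N\le K/2$. From (1) and $\Phi\ge16K^2$ we get
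$$
d\le\frac{N_0^2}{100\,\Phi_+}\le\frac{\sqrt{\sigma/\psi}}{100}\le h,\qquad qd\le\frac1{16},\qquad\delta\le\frac1{16K}.\tag{4}
$$

Let $k_0=K-N$. The *plateau* consists of the indices $k_0+i$ with $0\le i\le N$, whose rates are at least $1/2$. There we set $\mu_{k_0+i}=1/4+f_i$. For $k<k_0$ we set $\theta_k=\theta_{k_0}$.

Time is cut into cycles, each made of an active period of $2L$ slots and an idle period of $2qL$ slots. For each cycle, draw $J$ independently and uniformly from $\{1,\dots,n\}$. Let $c_j=(j-1)(2w-1)$. In slot $s$ of the active period, set
$$
f_i=e_L(s)\Big[h\big(1-|i-c_J|/w\big)_+-\delta|i-c_J|\Big].
$$
In slot $s$ of the idle period, set $f_i=-e_{qL}(s)\,q\delta\,i$.

### A.3 The channel is admissible

By (4), $|f_i|\le1/16$, so every $\theta_k$ lies in $[3/16,5/8]$.

*Monotonicity.* The inequality $\theta_{k+1}\le\theta_k$ is equivalent to $\mu_{k+1}-\mu_k\le\theta_k/K$. On the plateau, the left side is at most $h/w+\delta\le1/(8K)$, so it holds.

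*Unimodality.* The throughput is strictly unimodal. Its peak is at $k_0+c_J$ in active periods and at $k_0$ in idle periods.

*Drift.* Since $d\le h$, each $f_i$ changes by at most $2h/L$ per slot, including between periods. Each $\theta_k$ thus changes by at most $4h/L\le\sigma$.

*Separation.* The gaps below $k_0$ are at least $1/(8K)$. They contribute at most $8K^2\Delta\le\Phi\Delta/2$ to $\eta_t(\Delta)$. The $N$ gaps on the plateau are at least $e_L(s)\delta$ in active periods, and equal $e_{qL}(s)q\delta$ in idle periods. By (2), their contribution over a cycle is at most $4NL\Delta/\delta=qL\Phi\Delta$. This is less than $\Phi\Delta/2$ per slot.

### A.4 The spike cannot be located

Condition on the history before a cycle. Let $\mathbb P_j$ be the law of the decisions and outcomes in its active period given $J=j$. Let $\mathbb P_0$ be their law when $f\equiv0$ in that period.

The sets $S_j=\{k:|(k-k_0)_+-c_j|<w\}$ are disjoint. Let $T_j$ count the selections in $S_j$ during the period. Given $J=j$, we have $f_i^2\le h^2\mathbf 1\{k_0+i\in S_j\}+d^2$. An index below $k_0$ gives the same observation law as $k_0$. The chain rule and (3) therefore give
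$$
\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le32\big(h^2\,\mathbb E_0[T_j]+2Ld^2\big).
$$
Using $\sum_jT_j\le2L$, $L\le2\psi/\sigma$, $n\ge\psi^3/(2\sigma)$ and (4), we obtain
$$
\frac1n\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le64L\Big(\frac{h^2}n+d^2\Big)\le\frac{384}{10^4}<\frac18 .
$$
In each active slot, the probability of selecting in $S_J$ is thus at most $1/n+1/4\le3/4$. Any other selection has throughput at most $1/4$, and loses at least $he_L(s)$.

The expected regret of a cycle is therefore at least $hL/4$. Per slot, this is
$$
\frac h{8(q+1)}\ge\frac{\psi\,\Phi}{800\cdot402\,\Phi_+}\ge10^{-6}\,\Psi .\qquad\square
$$

## Appendix B. Proofs of Theorems 5.1 and 5.2

### B.1 Concentration and the scan

Fix a block. Call it *good* if both of the following hold.

- The mean reward of every completed batch at level $\epsilon$ is within $\epsilon$ of the average of its true throughputs.
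- Throughout every probing step, for $i=1,3$,
$$
\Big|Z_i-Z_2-\tfrac13\sum_t\big(\mu_{x_i}(t)-\mu_{x_2}(t)\big)\Big|\le B,
$$
where the sum runs over the elapsed slots of the step.

Given the past, a batch violates the first condition with probability at most $2e^{-2\Lambda}$, by Hoeffding's inequality. The process in the second condition is a martingale whose increments lie in intervals of length $2$. By the maximal Azuma–Hoeffding inequality, it leaves $[-B,B]$ with probability at most $2e^{-B^2/(2\tau)}=2e^{-2\Lambda}$.

At most $\tau\le2/\sigma$ batches and probing steps start in a block. So the block is good with probability at least $1-2\sigma$. Bad blocks add at most $2\sigma$ to the regret per slot.

**Lemma B.1.** *Consider Scan$(S,g)$ in a good block. Let $\nu\in[0,1]^S$ satisfy $|\mu_k(t)-\nu_k|\le g$ for all $k\in S$ throughout the scan. Put $\gamma_k=\max_S\nu-\nu_k$. Even if the scan is interrupted,*
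$$
\sum_{t\in\mathrm{scan}}\gamma_{k(t)}\le\sum_{\text{levels }\epsilon}\frac{40\Lambda}{\epsilon}\,\#\{k\in S:0<\gamma_k\le20\epsilon\}\le\frac{80\Lambda|S|}g.\tag{5}
$$
*If it is completed, every survivor has $\gamma_k\le20g$. If also $g\le1/2$, the last leader has a strictly larger $\nu$ than every discarded element, and its last batch mean is within $4g$ of $\max_S\nu$.*

**Proof.** At level $\epsilon$, each batch mean is within $2\epsilon$ of the corresponding $\nu_k$. An element discarded at this level is therefore more than $2\epsilon$ below the leader in $\nu$. In particular, a maximiser of $\nu$ is never discarded.

It follows that the leader has $\gamma\le4\epsilon$, that its batch mean is within $2\epsilon$ of $\max_S\nu$, and that all retained elements have $\gamma\le10\epsilon$. So the elements selected at level $\epsilon$ have $\gamma\le20\epsilon$, which is trivial at the first level. Batches have length at most $2\Lambda/\epsilon^2$, and (5) follows.

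The last level $\epsilon$ satisfies $\epsilon<2g$, which gives the bounds $20g$ and $4g$. If there is no level, then $20g>1$. Finally, an element discarded before the last level has $\gamma>4\epsilon$, so it too is worse than the last leader. $\square$

### B.2 Proof of Theorem 5.1

Consider a good block, and let $\nu$ be the throughput vector in its first slot. Then $|\mu_k(t)-\nu_k|\le h$ throughout the block. Also $h^2\tau\ge1$.

*Number of phases.* Step 4 removes at least $p\ge n/8$ elements, and $|\Gamma|\le1+1/h$. There are therefore $O(\Lambda)$ phases.

*The interval keeps a good rate.* For $k\le k'<k+w$, Assumption 1 gives $\mu_k\ge r_k\theta_{k'}\ge\mu_{k'}-h$. Hence $\max_\Gamma\nu\ge\max_k\nu_k-h$.

Whenever step 4 is reached, the winner has a strictly larger throughput than the loser $x$ in some slot $t$ of the block. After step 2, this follows from Lemma B.1. After step 3, it follows from the stopping rule and the definition of a good block. By unimodality, every $k$ beyond $x$ on the opposite side has $\mu_k(t)\le\mu_x(t)$, and so $\nu_k\le\nu_x+2h$.

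Each endpoint of $I$ is either an endpoint of $\Gamma$ or such a loser. Writing $\nu_I^\star=\max_I\nu$, we thus always have $\nu_I^\star\ge\max_\Gamma\nu-2h$. The regret in slot $t$ is at most
$$
5h+\big(\nu_I^\star-\nu_{k(t)}\big).
$$
Call the second term the *cost* of the slot.

*Cost of step 1.* By (5), each scan costs at most $80\Lambda h\tau$. The survivor selected when $n\le4$ costs at most $20(h+4/(h\tau))\le100h$ per slot.

*Cost of step 3.* Let a probing step, completed or not, occupy a set $\mathcal D$ of $D$ slots. Since $|Z_i-Z_2|\le B+1$, we have
$$
\Big|\sum_{t\in\mathcal D}\big(\mu_{x_i}(t)-\mu_{x_2}(t)\big)\Big|\le9B,\qquad i=1,3.\tag{6}
$$
Hence $D|\nu_{x_i}-\nu_{x_2}|\le9B+2hD$, and the step costs at most
$$
D(\nu_I^\star-\nu_{x_2})+9B+2hD .
$$
We bound the first term in two cases.

(a) Suppose that $k^\star(t)<x_2<k^\star(t')$ for some $t,t'\in\mathcal D$. Then $x_2$ is at least as good as every higher index in slot $t$, and as every lower index in slot $t'$. So $\nu_I^\star-\nu_{x_2}\le2h$.

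(b) Otherwise $k^\star(t)\ge x_2$ throughout $\mathcal D$, or $k^\star(t)\le x_2$ throughout $\mathcal D$. Consider the first possibility. The second is identical, with $x_3$ in place of $x_1$. The $pw$ increments of $\mu(t)$ between $x_1$ and $x_2$ are nonnegative, and all but at most $\eta_t(\Delta)$ of them are at least $\Delta$. Therefore
$$
pw\le\frac{\mu_{x_2}(t)-\mu_{x_1}(t)}\Delta+\eta_t(\Delta).
$$
Summing over $\mathcal D$, and using (6) and $n\le8p$, gives
$$
nD\le\frac8w\Big(\frac{9B}\Delta+\sum_{t\in\mathcal D}\eta_t(\Delta)\Big).
$$
Since $x_2$ survived the scan, $\nu_I^\star-\nu_{x_2}\le20h+20n/(h\tau)$.

In both cases, then,
$$
D(\nu_I^\star-\nu_{x_2})\le20hD+\frac{160}{wh\tau}\Big(\frac{9B}\Delta+\sum_{t\in\mathcal D}\eta_t(\Delta)\Big).
$$

*Total.* The sets $\mathcal D$ of different phases are disjoint. The regret of a good block is thus at most an absolute constant times
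$$
\Lambda^2h\tau+\Lambda B+\frac1{wh\tau}\Big(\frac{\Lambda B}\Delta+\sum_{t\in\mathrm{block}}\eta_t(\Delta)\Big).\tag{7}
$$
We have $B=2\sqrt{\Lambda\tau}\le2\sqrt\Lambda\,h\tau$ and $\tau\ge h/\sigma$. Summing over blocks, dividing by $T$ and adding $2\sigma\le2h$ for bad blocks proves the theorem. $\square$

### B.3 Proof of Theorem 5.2

Define $\nu$ as above, let $k^\star$ be its peak, and put $\gamma_k=\nu_{k^\star}-\nu_k$. Let $\kappa(x)=\#\{k\ne k^\star:\gamma_k\le x\}$.

The regret in slot $t$ is at most $\gamma_{k(t)}+2h$. If $\kappa(2h)=0$, then $k^\star$ stays optimal and every other index has $\gamma_k>2h$. In all cases, the regret is therefore at most $2\gamma_{k(t)}+2h\,\kappa(2h)$. By Lemma B.1, a good block has regret at most
$$
80\Lambda\sum_{\text{levels }\epsilon}\frac{\kappa(20\epsilon)}\epsilon+42\,h\tau\,\kappa(20h).
$$

Map each $k\ne k^\star$ to the pair formed by $k$ and its neighbour towards $k^\star$. This map is injective. By unimodality, the gap of this pair under $\nu$ is at most $\gamma_k$, so it stays at most $\gamma_k+2h$ during the block. Hence $\kappa(x)\le\eta_t(3x)$ for every $x\ge2h$ and every slot $t$ of the block.

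By Assumption 4, the long-run average of $\kappa(x)$ over blocks is at most $3\Phi x$. There are $O(\Lambda)$ levels, and $\Phi\ge1/8$. The long-run regret per slot is thus
$$
O\big(\Lambda^2\Phi/\tau+\Phi h^2+\sigma\big)=O\big(\Lambda^2\Phi\sigma^{2/3}\big).\qquad\square
$$

## Appendix C. Proof of Theorem 6.1

### C.1 Construction for the lower bound

Write $\alpha=\alpha_M$ and $\beta=1/(24M-7)$, so that $24\alpha-7=\beta$ and $7\alpha-2=M\beta$. With $a=1/(100M)$, set
$$
K=\lfloor\sigma^{-\alpha}\rfloor,\qquad N=\lceil\sigma^{3\alpha-1}\rceil,\qquad h=a\sigma^\alpha,\qquad A=a\sigma^{8\alpha-2},
$$
$$
\ell=\lceil\sigma^{8\alpha-3}\rceil,\qquad V=\lceil\sigma^{-M\beta}\rceil,\qquad L=V\ell .
$$
Then $A\le h\le a/K$ and $\sigma^{\alpha-1}\le L\le4\sigma^{\alpha-1}$. Since $1/4<\alpha<1/3$, we have $3\le N\le K/2$ for small $\sigma$. Let $k_0=K-N$.

For $k<k_0$, the throughputs are constant in time:
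$$
\mu_{m,k}=\frac{k+b_m}{4k_0},\qquad b_m=\frac{m+1}{2M}.
$$
For $0\le i\le N$, *column $i$* consists of the decisions $(m,k_0+i)$. Their throughputs are $1/4+f_{m,i}$, defined as follows.

Cut time into periods of $2L$ slots, and each period into $V$ sub-periods of $2\ell$ slots. For each period, draw $J$ uniformly from $\{0,\dots,N\}$, and put
$$
\varphi_i=\frac\pi{4M}\Big(1+\frac{|i-J|}N\Big)\in\Big[\frac\pi{4M},\frac\pi{2M}\Big].
$$
For each sub-period and each $i\ne J$, draw $U_i$ uniformly from $\{0,\dots,M-1\}$, and put $U_J=0$. All draws are independent. In slot $s$ of the period, which is slot $s'$ of its sub-period, set
$$
f_{m,i}=h\,e_L(s)\,\mathbf 1\{(m,i)=(0,J)\}+A\,e_\ell(s')\cos\Big(\varphi_i+\frac{2\pi(m+U_i)}M\Big).
$$

### C.2 The channel is admissible

We have $|f_{m,i}|\le2h\le1/(50MK)$.

*Monotonicity.* For $k<k_0$, the probability $\theta_{m,k}=\frac K{4k_0}(1+b_m/k)$ is at most $3/4$ and decreases in $k$. It exceeds $\theta_{m,k_0}=\frac K{4k_0}(1+4f_{m,0})$, because $4|f_{m,0}|<1/(2MK)$. Between columns, throughput increments are at most $1/(8K)$, which suffices as in A.3.

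*Drift.* Each $f_{m,i}$ changes by at most $h/L+2A/\ell\le3a\sigma$ per slot, including at redraws. Success probabilities change by at most twice this amount.

*Graphical unimodality.* The largest cosine in column $i$ is $\cos\varphi_i$, attained at exactly one mode. The envelope is therefore strictly unimodal with peak $k_0+J$. Every decision other than $(0,k_0+J)$ has a strictly better neighbour.

*Separation.* An edge with an endpoint below $k_0$ has a gap of at least $1/(8MK)$. Now take an edge with both endpoints in the columns, and let $x,y$ be the arguments of its two cosines. The distance from $\pi\mathbb Z$ is at least $\pi/(4M)$ for $(x+y)/2$, and at least $\pi/(8MN)$ for $(x-y)/2$. Hence
$$
|\cos x-\cos y|=2\Big|\sin\frac{x+y}2\Big|\,\Big|\sin\frac{x-y}2\Big|\ge\frac1{4M^2N}.
$$
The spike sits on the largest cosine of all, so it only widens gaps.

The graph has at most $2M^2$ edges per rate. By (2), the time average of $\eta_t(\Delta)$ is at most
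$$
16M^3K^2\Delta+8M^4N(N+1)\Delta/A .
$$
Since $N^2/A\le16K^2/a$, this is at most $\phi_MK^2\Delta$ for some $\phi_M$ depending only on $M$.

### C.3 The slope cannot be detected

Condition on the history before a period. We compare three laws of the decisions and outcomes in that period, each averaged over the variables $U_i$.

- $\mathbb P_j$ is the true law given $J=j$.
- $\mathbb Q_j$ is obtained from $\mathbb P_j$ by replacing $\varphi_i$ with $0$ for all $i\ne j$.
- $\mathbb Q$ has no spike, and has $\varphi_i=0$ and uniform $U_i$ in every column.

**Lemma C.1.** *For every $j$, $\mathrm{KL}(\mathbb P_j,\mathbb Q_j)\le1/8$.*

**Proof.** Fix a sub-period and condition on the history before it. Let $\mathbb P_*$ be the law of the sub-period when $f_{m,i}=0$ for all $i\ne j$, with column $j$ unchanged. The density of $\mathbb P_j$ with respect to $\mathbb P_*$ is
$$
W=\mathbb E_U\prod_{s=1}^{2\ell}(1+\xi_s),
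$$
where $\mathbb E_U$ averages over $U$ with the decisions and outcomes held fixed.

Here $\xi_s=0$ unless slot $s$ selects some mode $m$ in a column $i\ne j$. In that case
$$
\xi_s=z_s\cos\big(\varphi_i+2\pi(m+U_i)/M\big),
$$
where $z_s=4Ae_\ell(s)$ after a success and $z_s=-Ae_\ell(s)/(r_{k_0+i}-1/4)$ after a failure. For fixed $U$, the $\xi_s$ are martingale differences under $\mathbb P_*$, bounded by $4A$. The density $W'$ of $\mathbb Q_j$ has the same form, with $\varphi_i=0$. Put
$$
v=2\ell(4A)^2\le64a^2\sigma^\beta<1/4 .
$$

Expand the product as $\sum_p\Sigma_p(2\ell)$, where $\Sigma_p(s)$ is the elementary symmetric polynomial of degree $p$ in $\xi_1,\dots,\xi_s$. Averaging a trigonometric polynomial of degree less than $M$ over $M$ equally spaced angles returns its constant coefficient. The $U_i$ are independent, so for $p<M$ the term $\mathbb E_U\Sigma_p(2\ell)$ does not depend on the phases $\varphi_i$. These terms cancel in $W-W'$.

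For the remaining terms, we use the recursion $\Sigma_p(s)=\Sigma_p(s-1)+\xi_s\Sigma_{p-1}(s-1)$. For fixed $U$, its two summands are orthogonal under $\mathbb P_*$. By induction,
$$
\mathbb E_*[\Sigma_p(s)^2]\le\binom sp(4A)^{2p}\le v^p .
$$
Minkowski's inequality now gives
$$
\|W-W'\|_{L^2(\mathbb P_*)}\le2\sum_{p\ge M}v^{p/2}\le4v^{M/2}.
$$

Since $M\ge2$, we have $\mathbb E_U\xi_s=0$ for any phases. Jensen's inequality, with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, gives $W'\ge e^{-v}\ge1/2$ on every trajectory. The divergence for this sub-period is thus at most
$$
\mathbb E_*\big[(W-W')^2/W'\big]\le32v^M .
$$
By the chain rule over the $V\le2\sigma^{-M\beta}$ sub-periods, $\mathrm{KL}(\mathbb P_j,\mathbb Q_j)\le64(64a^2)^M\le1/8$. $\square$

It remains to compare $\mathbb Q$ with $\mathbb Q_j$. Use the same uniform variables $U_i$ for both, with $\mathbb Q_j$ ignoring the draws of $U_j$. Given these variables, the two channels differ only in column $j$, by at most $h+2A\le3h$ in throughput.

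Let $T_j$ count the selections in column $j$. Convexity of the divergence, the chain rule and (3) give $\mathrm{KL}(\mathbb Q,\mathbb Q_j)\le288h^2\,\mathbb E_{\mathbb Q}[T_j]$. The average over $j$ is at most
$$
576Lh^2/N\le2304a^2<1/8 .
$$
Together with Lemma C.1, this shows that the average total variation distance between $\mathbb P_j$ and $\mathbb Q$ is at most $1/2$.

In each slot, column $J$ is therefore selected with probability at most $1/(N+1)+1/2\le3/4$. Any other selection loses at least $he_L(s)$. The expected regret per slot is at least $h/8=\sigma^\alpha/(800M)$, and the lower bound follows as in A.1.

### C.4 The upper bound

Implied constants may now depend on $M$ and $\phi$. Take $h=\sigma^{7/24}$ and $\epsilon_0=(16M\Lambda\sigma)^{1/3}$. For small $\sigma$, we have $\epsilon_0\le h\le1/2$ and $\epsilon_0^2\tau\ge\Lambda$. We change Algorithm 1 in two places.

First, step 1 scans all $Mn$ decisions whose rate index lies in $I$, with the same precision as before. The index $x_2$ counts as discarded when all its modes are. The winner is then the rate index of the last leader. By Lemma B.1, its envelope exceeds that of $x_2$ in the first slot of a good block.

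Second, step 3 proceeds in rounds $j=1,2,\dots$, with $g_j=\max(2^{-j},\epsilon_0)$. In round $j$, for $i=1,2,3$ in turn, it scans the $M$ modes at index $x_i$ with precision $g_j$. Let $y_i$ be the last batch mean of the last leader of that scan. The step stops if $|y_i-y_2|>8g_j$ for some $i\in\{1,3\}$. Of $x_i$ and $x_2$, the one with the larger estimate wins and the other loses.

Consider a good block, which now requires only the condition on batches. Round $j$ lasts at most $8M\Lambda/g_j^2$ slots, so the drift over two consecutive rounds is at most $\epsilon_0$. Suppose that round $j$ is completed. Lemma B.1 then applies to its scans with $\nu=\mu(t)$, for any slot $t$ of round $j$ or $j+1$, and gives
$$
|y_i-\bar\mu_{x_i}(t)|\le4g_j .
$$
If the step stops, the winner therefore has a strictly larger envelope than the loser in some slot. If it continues, then $|\bar\mu_{x_i}-\bar\mu_{x_2}|\le16g_j\le32g_{j+1}$ throughout round $j+1$. The corresponding bound for round 1 is trivial.

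Write $m(t)$ for the selected mode. Over round $j$, the sums
$$
\sum_t\big|\bar\mu_{x_i}(t)-\bar\mu_{x_2}(t)\big|\qquad\text{and}\qquad\sum_t\big(\bar\mu_{k(t)}(t)-\mu_{m(t),k(t)}(t)\big)
$$
are both $O(\Lambda/g_j)$. The first bound follows from the length of the round. The second follows from (5) and the bound on the drift.

A completed round with $g_j=\epsilon_0$ lasts at least $\Lambda/(4\epsilon_0^2)$ slots, so at most $1+4\epsilon_0^2\tau/\Lambda$ such rounds begin. Over the whole probing step, both sums are thus $O(\Lambda/\epsilon_0+\epsilon_0\tau)=O(\epsilon_0\tau)$.

The envelope satisfies Assumptions 1–3, and each of its gaps is the gap of an edge of $G$. We can therefore apply the argument of B.2 to $\bar\mu$, with three changes:

- each scan in step 1 costs at most $M$ times as much;
- inequality (6) holds with $O(\epsilon_0\tau)$ in place of $9B$;
- each probing step loses a further $O(\epsilon_0\tau)$ on sub-optimal modes.

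So (7) holds with $\epsilon_0\tau$ in place of $B$. Choose $\Delta=\sqrt{\Lambda\epsilon_0}/K$, and use $\Phi=\phi K^2$, $w\ge Kh$ and $\tau\ge h/\sigma$. Uniformly in $K$, the long-run regret per slot is
$$
O\Big(\Lambda^2h+\frac{\sigma\sqrt{\Lambda\epsilon_0}}{h^3}\Big)=O\big(\Lambda^2\sigma^{7/24}\big).\qquad\square
$$
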